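\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\NN}{\mathcal{NN}(W,L,K)}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\newcommand{\tE}{\widetilde{\mathcal{E}}}
\newcommand{\hf}{\widehat f_n}
\newcommand{\eps}{\varepsilon}
\newcolumntype{Y}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{An Elementary Proof of Non-Asymptotic Bounds\\ for Adversarial Excess Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

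\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of Liu, Jiao, Wang and Huang on the adversarial excess risk of norm-constrained ReLU networks under misspecified models. For the approximation error, one finite difference replaces the usual recursive construction of products and leads to an explicit network with two hidden layers. For the generalization error, we place a grid on the weights and apply Hoeffding's inequality. The resulting bound has two fewer terms than the original, does not depend on the attack level, and holds at every depth $L\ge2$. We also show that the truncation assumed in the original proof cannot be omitted from the theorem.
\end{abstract}

\section{Introduction}

A small, deliberately chosen change in the input of a neural network can change its prediction completely \citep{Szegedy,Goodfellow}. Adversarial training guards against such changes by minimizing the worst loss over a neighborhood of each observation \citep{Madry}.

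The generalization error of this procedure was studied by \citet{Khim}, \citet{Yin} and \citet{Mustafa}, among others. \citet{LJWH} went on to treat misspecified models, in which the estimator is a network but must compete with every function in a H\"older class. Their main theorem has the form
\[
\text{adversarial excess risk}\ \lesssim\ \cE_{gen}+\cE_{app},
\]
a generalization error plus an approximation error. For smoothness $\alpha$ in dimension $d$, it gives the rate $n^{-\alpha/(2d+3\alpha)}$ up to logarithms.

Both parts of their proof rely on substantial results. The bound for $\cE_{gen}$ uses a discretization of the attack set, a pseudo-dimension theorem, the entropy of H\"older classes and chaining. The bound for $\cE_{app}$ is the approximation theorem of \citet{JWY}. It is known that the first part can be shortened by covering the networks in the uniform norm \citep{Xiao,Deng}. The shortest complete proof we can assemble from the literature therefore consists of such a cover and the construction of \citet{JWY}, and most of its length lies in that construction. Table~\ref{tab} compares these two proofs with the one given here.

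\begin{table}[ht]
\centering\small
\caption{Ingredients of three proofs. Here $\gamma=\lceil\log_2(d+r)\rceil$ and $r=\lceil\alpha\rceil-1$.}
\label{tab}
\smallskip
\begin{tabular}{Y{3cm}Y{4.6cm}Y{4.6cm}l}
\toprule
 & Generalization error & Approximation of products & Depth\\
\midrule
\citet{LJWH} & attack-set cover, pseudo-dimension, H\"older entropy, chaining & imported from \citet{JWY} & $4\gamma+2$\\
\midrule
Known results combined & uniform cover & squares, clipped two-factor products, induction on a binary tree & $2\gamma+2$\\
\midrule
This paper & uniform cover & one finite difference & $2$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We simplify the approximation step. A mixed finite difference of one piecewise linear function approximates a product of any number of factors, and is exactly zero when a factor is zero. No error has to be tracked through a tree of multiplications, no intermediate value has to be clipped, and no rules for composing networks are needed. The width and the norm are read off from a single formula.
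\item We obtain the whole theorem, in a slightly stronger form, from three short lemmas. The only results used without proof are Taylor's formula, the error bound for linear interpolation and Hoeffding's inequality.
\item We show by an example that the boundedness convention, which \citet{LJWH} introduce inside their proof, belongs in the statement.
\end{itemize}

Section~\ref{sec:setup} describes the setting and Section~\ref{sec:main} states the bounds. Section~\ref{sec:ex} gives examples, Section~\ref{sec:rel} records the sources of the ideas, and Section~\ref{sec:con} concludes. The complete proof is in the Appendix.

\subsection*{Notation}
We write $\sigma(u)=\max\{u,0\}$, applied to vectors coordinatewise. For a function, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^d$. For a matrix, $\|\cdot\|$ is the operator norm induced by the maximum norm, that is, the largest absolute row sum. For a multi-index $s$ we put $|s|=\sum_i s_i$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that it holds in both directions. The constant $C$ never depends on $n$, $W$, $L$, $K$, $\eps$ or the distribution of the data.

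\section{Problem setup}\label{sec:setup}

The setting is that of \citet{LJWH}.

\subsection{Adversarial risk}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with law $P$ on $\cX\times\cY$, and let $P_n$ be their empirical law. Given a loss $\ell:\R\times\cY\to[0,\infty)$ and an attack level $\eps>0$, put $B_\eps(x)=\{x'\in\cX:\|x'-x\|_\infty\le\eps\}$ and
\[
\tR_Q(f,\eps)=\E_{(X,Y)\sim Q}\Big[\sup_{x'\in B_\eps(X)}\ell(f(x'),Y)\Big],\qquad Q\in\{P,P_n\}.
\]

\begin{assumption}\label{a1}
$\cX\times\cY\subseteq[0,1]^d\times[-1,1]$, and $B_\eps(x)\subseteq[0,1]^d$ for all $x\in\cX$.
\end{assumption}

\begin{assumption}\label{a2}
$\ell$ is continuous, and $|\ell(u,y)-\ell(v,y)|\le\lambda|u-v|$ for a constant $\lambda$ and all $u,v,y$.
\end{assumption}

To speak of an excess risk, we take these expectations to be defined and finite for continuous $f$. This is automatic when $\cX$ and $\cY$ are closed, since the integrand is then bounded and upper semicontinuous.

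Two suprema over the same set differ by at most the supremum of the absolute difference. Hence
\begin{equation}\label{eq:lip}
|\tR_Q(f,\eps)-\tR_Q(g,\eps)|\le\lambda\|f-g\|_\infty,\qquad Q\in\{P,P_n\}.
\end{equation}

\subsection{Feedforward neural networks with norm constraints}
The class $\NN$ consists of the real functions $g(x)=A_Lz_L$, where $z_0=x$ and $z_{i+1}=\sigma(A_iz_i+b_i)$ for $0\le i<L$, each of $z_1,\dots,z_L$ has dimension at most $W$, and
\[
\kappa:=\|A_L\|\prod_{i=0}^{L-1}\max\{\|(A_i,b_i)\|,1\}\le K .
\]
When bounding the terms $I_1$ and $I_4$ of their proof, \citet{LJWH} take these functions to be uniformly bounded, truncating them if necessary. We make this convention explicit and allow both ways of imposing it. Fix $B\in[1,\infty]$, put $T_B(u)=\max\{-B,\min\{u,B\}\}$, and let $\cF$ be either of the classes
\[
\{T_B\circ g:\ g\in\NN\},\qquad \{g\in\NN:\ \|g\|_\infty\le B\}.
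\]
For $B=\infty$ both are equal to $\NN$.

\begin{assumption}\label{a3}
There is a constant $M$ such that $|\ell(u,y)-\ell(0,y)|\le M$ for all $y\in\cY$ and all real $u$ with $|u|\le B$.
\end{assumption}

For finite $B$, which is the case treated by \citet{LJWH}, this follows from Assumption~\ref{a2} with $M=\lambda B$. For a bounded loss it also holds with $B=\infty$.

\subsection{Adversarial training}
Write $\alpha=r+\beta$ with an integer $r\ge0$ and $\beta\in(0,1]$. The H\"older class $\cH^\alpha$ consists of the restrictions to $[0,1]^d$ of the functions $f$ on $\R^d$ satisfying
\[
|\partial^sf(x)|\le1\quad(|s|\le r),\qquad
|\partial^sf(x)-\partial^sf(x')|\le\|x-x'\|_\infty^\beta\quad(|s|=r).
\]
An adversarial estimator $\hf$ is any minimizer of $\tR_{P_n}(\cdot,\eps)$ over $\cF$, chosen measurably whenever an expectation is taken. Its adversarial excess risk is
\[
\tE(\hf,\eps)=\tR_P(\hf,\eps)-\inf_{f\in\cH^\alpha\cup\cF}\tR_P(f,\eps).
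\]

\section{Non-asymptotic error bounds}\label{sec:main}

The following is the main theorem of \citet[Section~3.1]{LJWH}. The excess risk is random, so we state the bound both in expectation and with high probability. We take $n,K\ge2$ to keep the logarithms away from zero.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\alpha\ge1$, and put $\gamma=\lceil\log_2(d+r)\rceil$. Fix any $c>0$, and let
\[
W\ge c\,(K/\log^\gamma K)^{(2d+\alpha)/(2d+2)},\qquad L\ge4\gamma+2 .
\]
Then every adversarial estimator satisfies, for every $\eps>0$,
\begin{equation}\label{eq:main}
\E\,\tE(\hf,\eps)\lesssim\cE_{gen}+\cE_{app},
\end{equation}
where
\begin{align*}
\cE_{gen}&=\frac{K\eps}{n}+WL\sqrt{\frac{\log(W^2L)\log n}{n}}
+n^{-\min\{1/2,\,\alpha/d\}}(\log n)^{\mathbf 1\{d=2\alpha\}},\\
\cE_{app}&=(K/\log^\gamma K)^{-\alpha/(d+1)}.
\end{align*}
If moreover $K\asymp n^{(d+1)/(2d+3\alpha)}$ and $WL\asymp n^{(2d+\alpha)/(4d+6\alpha)}$, then with $\xi=\max\{1,\gamma\alpha/(d+1)\}$,
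\begin{equation}\label{eq:rate}
\E\,\tE(\hf,\eps)\lesssim n^{-(d+3\alpha-1)/(2d+3\alpha)}\eps+n^{-\alpha/(2d+3\alpha)}(\log n)^{\xi}.
\end{equation}
Both bounds also hold for $\tE(\hf,\eps)$ itself with probability at least $1-1/n$.
\end{theorem}

We derive it from a bound that requires no relation between the width and the norm.

\begin{theorem}\label{thm:gen}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\alpha>0$, $n,W,K\ge1$, $L\ge2$ and $\tau>0$. With probability at least $1-e^{-\tau}$, every adversarial estimator satisfies
\begin{equation}\label{eq:gen}
\tE(\hf,\eps)\lesssim\sqrt{\frac{W^2L\log(nWLK)+\tau}{n}}+K^{-\alpha/(d+1)}+W^{-2\alpha/(2d+\alpha)} .
\end{equation}
The same bound with $\tau=0$ holds for $\E\,\tE(\hf,\eps)$. The constants depend only on $d,\alpha,\lambda,M$.
\end{theorem}

The derivation shows that the first and third terms of $\cE_{gen}$, and the first term in \eqref{eq:rate}, can be deleted. It also shows that $L\ge2$ suffices in Theorem~\ref{thm:main}. The shape of $B_\eps(x)$ plays no role in the proof, so the same bounds hold for $\ell_p$ attacks that stay in the cube.

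The idea for the last two terms of \eqref{eq:gen} is as follows. Up to an error of order $N^{-\alpha}$, a H\"older function is a linear combination of $O(N^d)$ products of hat functions and coordinates. Each product has $q=d+r$ factors, and
\[
t_1\cdots t_q=\sum_{S\subseteq\{1,\dots,q\}}(-1)^{q-|S|}\,h_0\Big(\sum_{j\in S}t_j\Big),\qquad h_0(u)=\frac{u^q}{q!}.
\]
Replacing $h_0$ by a piecewise linear interpolant turns the right side into one ReLU layer. The alternating sum vanishes when some $t_j=0$, whichever function replaces $h_0$. At any given point, therefore, only a bounded number of the $O(N^d)$ terms contribute an error.

\section{Examples}\label{sec:ex}

These examples explain the role of Assumption~\ref{a3}. They are not used in the proofs.

\subsection{Classification}
Let $\cY=\{-1,1\}$. The $\rho$-margin loss $\min\{1,\sigma(1-uy/\rho)\}$ is bounded, so both theorems apply to $\NN$ without truncation. For the hinge loss $\sigma(1-uy)$, take the truncated class with $B=1$. Applying $T_1$ never increases this loss, so the bounds remain valid if the infimum defining $\tE$ is taken over $\cH^\alpha$ and all untruncated networks.

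\subsection{Regression}
The remark on the hinge loss applies equally to $\ell(u,y)=|u-y|$. For this loss, however, \eqref{eq:main} is false if the estimator ranges over the untruncated class. Let $d=\alpha=1$, so that $\gamma=0$. Take $\cX=[0,1]$, $X$ uniform on $[1/4,3/4]$ and $Y=0$. For $K\ge4$ set $\eps=1/K$, $L=2$ and $W=\lceil cK^{3/4}\rceil$. With $X_{(n)}=\max_iX_i$, the network
\[
\hf(x)=\tfrac K2\,\sigma\big(\sigma(x-X_{(n)}-\eps)\big)
\]
has $\kappa\le K$ and empirical adversarial risk zero, so it is an adversarial estimator. The zero function has population adversarial risk zero. Hence
\[
\tE(\hf,\eps)=\tfrac K2\big(\tfrac34-X_{(n)}\big)^2,\qquad
\E\,\tE(\hf,\eps)=\frac{K}{4(n+1)(n+2)} .
\]
For fixed $n$ and $K\to\infty$, the right side of \eqref{eq:main} is only $O(K^{3/4}\sqrt{\log K})$. Thus Assumption~\ref{a3} cannot be dropped from Theorem~\ref{thm:main}.

\section{Related work}\label{sec:rel}

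Theorem~\ref{thm:main} and its setting are due to \citet{LJWH}, who also use \eqref{eq:lip}. For the network class they follow \citet{Mustafa} in discretizing the attack set, and then apply the pseudo-dimension bound of \citet{BHLM}. Our treatment of the generalization error is a standard argument, included for completeness. Covering networks through their weights is classical \citep{AB}, and \citet{Xiao} and \citet{Deng} apply it to adversarial losses. \citet{WDRO} give a uniform covering bound for norm-constrained networks. The rescaling in Lemma~\ref{lem:net} is taken from \citet{JWY}.

The closest work on the approximation error is \citet{JWY}. The rate in Lemma~\ref{lem:app} is theirs. They prove it for $L\ge2\gamma+2$, without the logarithms in the form quoted by \citet{LJWH}. The use of a wide layer to approximate a power with bounded norm is also theirs, in the case of the square. Their method is continued by \citet{MTD} and \citet{LiYang}. The scheme of local Taylor polynomials, a partition of unity and an approximate product that preserves zeros goes back to \citet{Yarotsky}. We keep that scheme and replace the product.

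The identity behind Lemma~\ref{lem:prod} is the classical polarization formula. For smooth activations, \citet{LTR} use a signed sum of this kind to multiply many numbers in one layer. \citet{DLM} and \citet{LWWZ} use finite differences of smooth activations to approximate smooth functions at constant depth, the former with two hidden layers. Our observation is that the formula, applied to a piecewise linear interpolant, gives at once the accuracy, the bounded norm and the exact zeros needed for norm-constrained ReLU networks. Better dependence on $K$ is available through harmonic analysis: see \citet{YZ} for one hidden layer and $\alpha<(d+3)/2$, and \citet{Maiale} for two hidden layers with larger width bounds.

\section{Conclusions}\label{sec:con}

The adversarial excess risk bound of \citet{LJWH} follows from an explicit network with two hidden layers and a union bound over a grid of weights. We make no claim that the rate is optimal. We also leave open whether the particular choice of $W,L,K$ in \eqref{eq:rate} permits an unbounded loss without truncation, a case that the original proof does not treat either.

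\appendix

\section{Auxiliary lemmas}

\begin{lemma}[Products]\label{lem:prod}
For integers $q,k\ge1$ there is a function $\Pi$ on $[0,1]^q$ with the following properties.
\begin{enumerate}
\item[(i)] $\Pi(t)=0$ if some $t_j=0$.
\item[(ii)] $|\Pi(t)-t_1\cdots t_q|\le(2e)^qk^{-2}$.
\item[(iii)] $\Pi$ is a linear combination of at most $2^qqk$ functions $\sigma(\sum_{j\in S}t_j-b)$ with $S\subseteq\{1,\dots,q\}$ and $b\in[0,q]$. The absolute values of the coefficients sum to at most $(2e)^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be the piecewise linear interpolant of $h_0(u)=u^q/q!$ at $0,1/k,2/k,\dots,q$. With $\Delta_vh(u)=h(u+v)-h(u)$, define
\begin{equation}\label{eq:Pi}
\Pi(t)=\Delta_{t_1}\cdots\Delta_{t_q}h(0)=\sum_{S\subseteq\{1,\dots,q\}}(-1)^{q-|S|}\,h\Big(\sum_{j\in S}t_j\Big).
\end{equation}
Property (i) holds because $\Delta_0=0$.

Up to terms of lower degree, $\Delta_v$ sends $u^j/j!$ to $v\,u^{j-1}/(j-1)!$. Hence \eqref{eq:Pi} with $h_0$ in place of $h$ equals $t_1\cdots t_q$. On $[0,q]$ both $h_0'$ and $h_0''$ take values in $[0,e^q]$, so the interpolation error satisfies $|h-h_0|\le e^q/(8k^2)$. The sum has $2^q$ terms, and (ii) follows.

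Finally, $h(u)=\sum_{i=0}^{qk-1}a_i\sigma(u-i/k)$ on $[0,q]$, where $a_0\ge0$ is the first slope of $h$ and the other $a_i$ are the increments of the slope. These are nonnegative by convexity, and $\sum_ia_i$ is the last slope, which is at most $e^q$. This gives (iii).
\end{proof}

\begin{lemma}[Approximation]\label{lem:app}
Let $W,K\ge1$ and $L\ge2$. For every $f\in\cH^\alpha$ there is $g\in\NN$ with $\|g\|_\infty\le1$, and hence $g\in\cF$, such that
\[
\|f-g\|_\infty\lesssim K^{-\alpha/(d+1)}+W^{-2\alpha/(2d+\alpha)} .
\]
The constant depends only on $d$ and $\alpha$.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix an integer $N\ge1$. For $0\le j\le N$ define the hat function
\begin{equation}\label{eq:hat}
\psi_j(u)=\sigma(1-|Nu-j|)
=N\Big\{\sigma\big(u-\tfrac{j-1}N\big)-2\sigma\big(u-\tfrac jN\big)+\sigma\big(u-\tfrac{j+1}N\big)\Big\}.
\end{equation}
The functions $\Psi_m(x)=\prod_{i=1}^d\psi_{m_i}(x_i)$, $m\in\{0,\dots,N\}^d$, are nonnegative and sum to one on $[0,1]^d$. The set $I(x)=\{m:\Psi_m(x)\ne0\}$ has at most $2^d$ elements, and each satisfies $\|x-m/N\|_\infty\le1/N$.

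Write the Taylor polynomial of $f$ of order $r$ at $m/N$ as $\sum_{|s|\le r}c_{m,s}x^s$. Then $|c_{m,s}|\lesssim1$, because the derivatives of $f$ and the coordinates of $m/N$ are bounded by one. By Taylor's formula this polynomial differs from $f(x)$ by at most $d^r\|x-m/N\|_\infty^\alpha$. Averaging with the weights $\Psi_m(x)$ gives
\begin{equation}\label{eq:taylor}
\Big|f(x)-\sum_{m\in I(x)}\sum_{|s|\le r}c_{m,s}\Psi_m(x)x^s\Big|\le d^rN^{-\alpha}.
\end{equation}
Each $\Psi_m(x)x^s$ is a product of $q=d+r$ numbers in $[0,1]$: $d$ hat functions, $|s|$ coordinates and $r-|s|$ ones. Let $t_{m,s}(x)$ be the vector of these factors. Take $\Pi$ from Lemma~\ref{lem:prod} with $k=\lceil N^{\alpha/2}\rceil$, and set
\[
g_N(x)=\sum_{m\in\{0,\dots,N\}^d}\ \sum_{|s|\le r}c_{m,s}\,\Pi\big(t_{m,s}(x)\big).
\]
By (i), the terms with $m\notin I(x)$ vanish. By (ii), each of the $O(1)$ remaining terms is within $O(k^{-2})$ of its counterpart in \eqref{eq:taylor}. Thus $\|f-g_N\|_\infty\lesssim N^{-\alpha}$.

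\emph{Width and norm.} The function $g_N$ is a network with the following layers.
\begin{itemize}
\item The first hidden layer has the $d(N+3)$ units $\sigma(x_i-j/N)$, where $1\le i\le d$ and $-1\le j\le N+1$. Hence $\|(A_0,b_0)\|\le3$.
\item By \eqref{eq:hat} and $x_i=\sigma(x_i)$, each entry of $t_{m,s}(x)$ is an affine function of these units whose coefficients have absolute sum at most $4N$. The second hidden layer has the units in (iii) for every pair $(m,s)$. There are $O(N^dk)$ of them, and $\|(A_1,b_1)\|\le4qN+q$.
\item The output row has norm at most $(2e)^q\sum_{m,s}|c_{m,s}|\lesssim N^d$.
\end{itemize}
So $g_N$ has width at most $C_0N^{d+\alpha/2}$ and $\kappa\le C_0N^{d+1}$, with $C_0=C_0(d,\alpha)$. Hidden units are nonnegative, so inserting $L-2$ identity layers before the output changes neither the function, nor the width, nor $\kappa$.

\emph{Choice of $N$.} Let $\nu=\min\{(K/C_0)^{1/(d+1)},(W/C_0)^{2/(2d+\alpha)}\}$. It suffices to achieve an error $O(\nu^{-\alpha})$. If $\nu<1$, take $g=0$. Otherwise take $N=\lfloor\nu\rfloor\ge\nu/2$, so that $g_N\in\NN$, and put $g=g_N/\max\{1,\|g_N\|_\infty\}$. This division does not increase $\kappa$. It at most doubles the error, since $\|f\|_\infty\le1$ gives $\|g-g_N\|_\infty=\sigma(\|g_N\|_\infty-1)\le\|f-g_N\|_\infty$.
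\end{proof}

\begin{lemma}[A finite net]\label{lem:net}
Let $n,W,K\ge1$ and $L\ge2$. There is a finite set $\cG\subseteq\cF$ with $\log|\cG|\lesssim W^2L\log(nWLK)$ such that every $f\in\cF$ is within $1/n$ of $\cG$ in the norm $\|\cdot\|_\infty$. The constant depends only on $d$.
\end{lemma}

\begin{proof}
Let $g\in\NN$, padded with zero units so that every hidden layer has width $W$. For $i<L$ put
\[
G_i=\begin{pmatrix}A_i&b_i\\0&1\end{pmatrix},\qquad U_i=\frac{G_i}{\|G_i\|},
\qquad\text{and let}\qquad U_L=\frac{(A_L,0)}{K}\prod_{i<L}\|G_i\| .
\]
Since $\|G_i\|=\max\{\|(A_i,b_i)\|,1\}$, all of $U_0,\dots,U_L$ have norm at most one. Each has at most $D=W+d$ rows and columns. By positive homogeneity of $\sigma$,
\[
g(x)=K\,U_L\,\sigma\big(U_{L-1}\cdots\sigma(U_0\tilde x)\big),\qquad\tilde x=(x^\top,1)^\top .
\]
Every layer in this formula is $1$-Lipschitz for the maximum norm and maps the unit ball into the unit ball. If $g'$ is another such network, replacing the matrices one at a time therefore gives
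\[
\|T_B\circ g-T_B\circ g'\|_\infty\le\|g-g'\|_\infty\le K\sum_{i=0}^L\|U_i-U_i'\| .
\]
Split $[-1,1]$ into $J=\lceil2nK(L+1)D\rceil$ equal intervals. Doing so for every matrix entry divides the tuples $(U_0,\dots,U_L)$ into at most $J^{(L+1)D^2}$ cells. Within a cell the right side is at most $K(L+1)\cdot2D/J\le1/n$. Every member of $\cF$ has the form $T_B\circ g$, so it suffices to keep one member of $\cF$ from each cell that produces one.
\end{proof}

\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{thm:gen}}
Replace $\ell(u,y)$ by $\ell(u,y)-\ell(0,y)$. This shifts each of the two risks by an amount independent of $f$, so it changes neither the minimizers, nor the excess risk, nor \eqref{eq:lip}. By Assumption~\ref{a3}, the adversarial loss of every $f\in\cF$ now lies in $[-M,M]$.

Put $V(f)=|\tR_P(f,\eps)-\tR_{P_n}(f,\eps)|$ and take $\cG$ from Lemma~\ref{lem:net}. Since $\hf$ minimizes the empirical risk, \eqref{eq:lip} gives
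\begin{equation}\label{eq:erm}
\tR_P(\hf,\eps)-\inf_{f\in\cF}\tR_P(f,\eps)\le2\sup_{f\in\cF}V(f)\le2\max_{f\in\cG}V(f)+\frac{4\lambda}{n}.
\end{equation}
The inequality of \citet{Hoeffding} states that an average of $n$ independent variables in $[-M,M]$ deviates from its mean by more than $v$ with probability at most $2\exp\{-nv^2/(2M^2)\}$. By a union bound, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:hoef}
\max_{f\in\cG}V(f)\le M\sqrt{\frac{2\log(2|\cG|)+2\tau}{n}}\lesssim\sqrt{\frac{W^2L\log(nWLK)+\tau}{n}} .
\end{equation}
By Lemma~\ref{lem:app} and \eqref{eq:lip},
\begin{equation}\label{eq:bias}
\inf_{f\in\cF}\tR_P(f,\eps)-\inf_{f\in\cH^\alpha\cup\cF}\tR_P(f,\eps)\lesssim K^{-\alpha/(d+1)}+W^{-2\alpha/(2d+\alpha)} .
\end{equation}
Together, \eqref{eq:erm}--\eqref{eq:bias} prove \eqref{eq:gen}. Integrating this tail bound shows that $\E\,\tE(\hf,\eps)$ is at most the bound at $\tau=0$ plus $O(n^{-1/2})$, and the first term of that bound absorbs the remainder. \qed

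\subsection{Proof of Theorem \ref{thm:main}}
Put $\bar K=K/\log^\gamma K$, so that $\cE_{app}=\bar K^{-\alpha/(d+1)}$. For $K\ge2$ we have $\sqrt K\lesssim\bar K\lesssim K$. The width condition reads $\bar K\le(W/c)^{(2d+2)/(2d+\alpha)}$. Hence
\[
K^{-\alpha/(d+1)}+W^{-2\alpha/(2d+\alpha)}\lesssim\cE_{app}.
\]
The same inequalities give $K\lesssim\bar K^2\lesssim W^4$. Since $n,L\ge2$, it follows that
\[
\log(nWLK)\lesssim\log n+\log(W^2L)\lesssim\log(W^2L)\log n .
\]
Theorem~\ref{thm:gen} now yields
\begin{equation}\label{eq:final}
\E\,\tE(\hf,\eps)\lesssim WL\sqrt{\frac{\log(W^2L)\log n}{n}}+\cE_{app},
\end{equation}
which implies \eqref{eq:main}. For the stated choice of $K$ and $WL$, the two terms in \eqref{eq:final} are at most constant multiples of
\[
n^{-\alpha/(2d+3\alpha)}\log n\qquad\text{and}\qquad n^{-\alpha/(2d+3\alpha)}(\log n)^{\gamma\alpha/(d+1)},
\]
which implies \eqref{eq:rate}. Taking $\tau=\log n$ in \eqref{eq:gen} gives the same bounds with probability at least $1-1/n$. \qed

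\end{document}
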